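# Para-active learning with the labels in view

Claude

*Autonomous unpublished manuscript*

**Abstract.** In para-active learning, parallel nodes sift a data stream with an active learner and broadcast the examples that it selects. The nodes already hold the labels, but the sifter ignores them. We ask how many broadcasts are needed when it may look. For every class of VC dimension $d$ and every unknown noise rate $\nu$, one pass in $O(\log(n/d))$ rounds attains the optimal excess risk of passive learning on all $n$ examples, with $O(\nu n+d\log^3(n/d))$ broadcasts. No disagreement coefficient appears, and the term $\nu n$ is necessary. Without noise, the answer is $\Theta(d\log(n/d))$. We also determine the price of long delays: with a fixed number $R$ of rounds, the noiseless answer is $\Theta(d(n/d)^{1/\lceil R/2\rceil})$. In the worst case, only every other round improves the exponent.

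## 1 Introduction

One way to parallelize a learning algorithm is to parallelize the choice of its training set. In the para-active scheme of Agarwal, Bottou, Dudík and Langford [1], each node runs a *sifter* on its part of the data. The selected examples are broadcast, and an *updater* trains on them. The number of broadcasts controls both the communication and the sequential part of the computation. The analysis in [1] identifies it with the label complexity of an active learner, and bounds it by roughly $\theta\nu n+\theta\sqrt n$. Here $\nu$ is the best error in the class and $\theta$ is the disagreement coefficient. Hanneke [2] has since removed $\theta$ from the leading term of the label complexity. Some obstruction must remain, since even noiseless intervals need $\Omega(1/\epsilon)$ labels to reach error $\epsilon$ [3]. For that class, an active learner that matches passive accuracy selects a constant fraction of the stream.

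This obstruction comes from choosing examples without seeing their labels. In para-active learning, however, *the labels are free*. A different resource is scarce: an example that is not broadcast is lost entirely, so the updater has no pool of unlabeled data. We ask how many broadcasts are needed to match full-data accuracy when the sifter sees the labels, and how this number depends on the delay in updating the model.

Selecting by label is an old idea. Local case-control sampling [4] does so for logistic regression. Boosting by filtering [5, 6] learns noiseless classes from polylogarithmically many selected examples, but it loses logarithmic factors in the length of the stream. Random counterexamples give a similar saving [7]. Distributed boosting communicates $O(d\log(1/\epsilon))$ examples from stored samples [8, 9], and under noise it guarantees error $O(\nu)+\epsilon$ rather than $\nu+\epsilon$ [8, 10]. The closest agnostic result is due to Balcan and Hanneke [11]. They reach error $\nu+\epsilon$ with $\tilde O(d\nu^2/\epsilon^2+d)$ class-conditional queries, but their learner sees the whole unlabeled pool, which in our setting would have to be broadcast.

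We show that sifting by label attains the minimax passive rate, recently established in [12], up to an absolute constant. The number of broadcasts is simultaneously optimal up to a constant, both for $\nu=0$ and for $\nu n\ge d\log^3(n/d)$. We also find the exact exponent of the noiseless tradeoff between rounds and broadcasts. In a related two-party model, Kane et al. [13] prove a lower bound with exponent $1/R$. For sifting the exponent is $1/\lceil R/2\rceil$, and a single class of VC dimension at most three forces it for every $R$.

Section 2 gives the model and the algorithms. Section 3 states the upper and lower bounds, which are proved in Appendices A and B.

## 2 Sifting with labels

Let $\mathcal H$ be a class of functions $\mathcal X\to\{0,1\}$ with VC dimension at most $d\ge1$. A stream of $n$ examples is drawn independently from an unknown distribution $P$ on $\mathcal Z=\mathcal X\times\{0,1\}$. Write $E(h)=\{(x,y):h(x)\ne y\}$ and $\mathrm{err}(h)=P(E(h))$. We assume that some $h^*\in\mathcal H$ attains the smallest error $\nu$, and we make the usual measurability assumptions.

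An *$R$-round sifting algorithm* processes at most $R$ consecutive batches. Before each batch it chooses the batch size and a rule $p:\mathcal Z\to[0,1]$, using only its random seed and the earlier broadcasts. Each example $z$ in the batch is then broadcast independently with probability $p(z)$, and is otherwise forgotten. The output $\hat h$ is any classifier computed from the seed and the broadcasts. Since sifters keep no private state, a batch can be divided among any number of nodes.

Our lower bounds also allow the rule to vary with the position within a batch, and allow the updater to see the positions of the broadcasts. The case $R=n$ is sifting without delay.

### 2.1 Algorithms

Given a confidence parameter $\delta\in(0,1)$, put
$$D=d+\lceil\ln(c_0/\delta)\rceil,\quad L=\ln(e+n/D),\quad T=\lceil4\log_2(n/D)\rceil,\quad n_1=\lfloor n/12\rfloor .$$
The symbols $c_0$ and $K_0$ denote large absolute constants, and $C$ denotes an absolute constant that may change between occurrences. We assume that $n/D$ exceeds a large constant, since otherwise any classifier meets our error bounds.

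Our first component is a form of smooth boosting [14, 15] whose weights need no normalization.

> **Algorithm 1: Reweight$(b,V)$.** Start with $p_1\equiv\min\{1,V/b\}$. For $t=1,\dots,T$:
>
> 1. Sift a batch of size $b$ with $p_t$. Let $N_t(A)$ count its broadcasts in $A$.
> 2. Obtain a set $E_t\subseteq\mathcal Z$ from the calling algorithm.
> 3. Set $p_{t+1}=\min\{1,4p_t\}$ on $E_t$, and $p_{t+1}=p_t/2$ elsewhere.

For a multiset $U$ of examples, $\mathrm{Vote}(U)$ runs Reweight$(\lfloor n/(6T)\rfloor,D)$ with $E_t=E(h_t)$, where
$$h_t\in\arg\min_{h\in\mathcal H}\ \big\{N_t(E(h))+|U\cap E(h)|/T\big\}.$$
It returns the majority vote of $h_1,\dots,h_T$.

For a classifier $f$ and a region $\Delta\subseteq\mathcal X$, $\mathrm{Finish}(f,\Delta)$ broadcasts all examples with $x\in\Delta$ from a batch of size $n_1$. It trains the optimal passive learner of [12] on them. It returns the result on $\Delta$, and $f$ elsewhere.

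A single vote loses a factor $T$ in accuracy, because each voter is trained on a short batch. The next algorithm recovers that factor by making every voter respect the mistakes found in one long batch. The use of independent repetitions comes from the analysis of majority-of-three [16, 17].

> **Algorithm 2: Sifting to within a constant factor.**
>
> 1. Let $g_0=\mathrm{Vote}(\emptyset)$.
> 2. For $i=1,2$, broadcast the mistakes $U_i$ of $g_0$ in a fresh batch of size $n_1$, and let $g_i=\mathrm{Vote}(U_i)$.
> 3. Return $\mathrm{Finish}(g_0,\Delta)$, where $\Delta$ is the region on which $g_0,g_1,g_2$ are not unanimous.

To improve its output $f$ under noise, we seek a small region outside which $f$ is nearly as good as $h^*$. Isolating a difficult region is an idea from [2, 18]. The difficulty here is to find one without seeing most of the data.

Put $A_h=\{x:h(x)\ne f(x)\}$. A *union* $G$ is a finite, possibly empty, list of sets $A_h$, identified with their union. Its length is $|G|$. Among a batch's broadcasts with $x\in A$, let $N^+(A)$ count those on which $f$ errs and $N^-(A)$ the others.

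> **Algorithm 3: Sifting at the optimal rate.**
>
> 1. *Start.* Obtain $f$ by running Algorithm 2 with horizon $\lfloor n/4\rfloor$, and add $f$ to $\mathcal H$. Broadcast the mistakes of $f$ in a batch of size $n_1$, and let $N$ be their number. Put $K=K_0+\lceil30N/D\rceil$ and $\rho=KD/n$. If $\rho>2^{-10}$, return $\mathrm{Finish}(f,\mathcal X)$.
> 2. *Cover.* Declare all hypotheses live. Put $\Gamma_0=\emptyset$, $r_1=D\sqrt K$ and $r_2=20r_1$. For $i=1,2$:
>    - Broadcast the mistakes of $f$ in a batch of size $n_1$, giving counts $N_i^+$.
>    - Run Reweight with $b=\lfloor n/(24(T+K))\rfloor$ and $V=c_0D\sqrt K\ln K$. In round $t$, permanently remove from the live hypotheses those that err on more than $c_0(D+\ln T)$ of that round's broadcasts. Choose $G_{i,t}$ to maximize $N_i^+(G\setminus\Gamma_{i-1})-r_i|G|$ over unions formed from live hypotheses. Use $E_t=\{(x,f(x)):x\in G_{i,t}\}$.
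>    - Form $\Gamma_i$ by adding to $\Gamma_{i-1}$ all points that lie in at least $T/2$ of the $G_{i,t}$.
> 3. *Peel.* Put $\Delta_0=\Gamma_2$ and $r=DK^{2/5}$. Let $J=0$ if $K\le T$, and $J=\lceil\log_2K\rceil$ otherwise. For $i=0,\dots,J-1$:
>    - Sift two batches of size $\lfloor n/(24J)\rfloor$, giving new counts $N_1^\pm,N_2^\pm$. Inside $\Delta_i$, select mistakes of $f$ with probability $1$ and other examples with probability $q_i=2^{i-J}$. Select nothing outside $\Delta_i$.
>    - Over all unions, choose $G_1$ to maximize $N_1^+(G)-\frac1{64}N_1^-(G)-r|G|$. Then choose $G_2$ to maximize $N_2^+(G\setminus G_1)-\frac14N_2^-(G\setminus G_1)-10r|G|$.
>    - Put $\Delta_{i+1}=\Delta_i\cap(G_1\cup G_2)$.
> 4. Return $\mathrm{Finish}(f,\Delta_J)$.

Covering captures nearly all the mistakes of $f$ that $h^*$ would repair. Peeling shrinks the covered region. Each step works in two stages. The first builds a long union, which may overfit but leaves little to be gained. The second union is therefore short and generalizes well.

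### 2.2 Running time and communication complexity

| Sifter | Rounds | Excess risk | Broadcasts |
|---|---|---|---|
| Label-blind [1], finite $\mathcal H$ | $n/B$ | $\tilde O(n^{-1/2})$ | $B+\tilde O(\theta\nu n+\theta\sqrt n)$ |
| Theorem 1, $\nu=0$ | $O(L)$ | $O(d/n)$ | $O(dL)$ |
| Theorem 2 | $O(L)$ | $O(\sqrt{\nu d/n}+d/n)$ | $O(\nu n+dL^3)$ |
| Theorem 3, $\nu=0$ | fixed $R$ | $O(d/n)$ | $O(d(n/d)^{1/\lceil R/2\rceil})$ |

*Figure 1. Guarantees at constant confidence. In the first row, $B\le n/2$ is the batch size.*

In the accounting of [1], a scheme with $\phi$ broadcasts can make use of about $n/\phi$ nodes. By Figure 1, this ratio is $\Omega(\min\{1/\nu,\ n/(dL^3)\})$ for every VC class.

For $\nu=0$, the passive learner in Finish can be a majority of three consistent hypotheses [17]. Algorithm 2 then needs only $O(L)$ calls to an arbitrary consistent learner, each on $O(DL)$ examples. We make no claim of computational efficiency for Algorithm 3.

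## 3 Sifting with delays

Rounds and delays are interchangeable up to a factor of two. If each update takes at most $\tau\le n/(2R)$ stream steps, an $R$-round algorithm can idle between batches. This costs at most half the stream and no broadcasts. Conversely, a sifter that is always $\tau$ steps out of date has at most $\lceil n/\tau\rceil$ rounds. In particular, Algorithms 2 and 3 tolerate delays of order $n/L$.

### 3.1 Generalization error bounds

**Theorem 1.** *Algorithm 2 uses $O(L)$ rounds. With probability at least $1-\delta$, it makes at most $C(\nu n+DL)$ broadcasts and satisfies $\mathrm{err}(\hat h)\le C(\nu+D/n)$.*

For $\nu=0$ this is the optimal PAC rate, obtained from $O(DL)$ of the $n$ examples. The next theorem makes the coefficient of $\nu$ equal to one. Neither algorithm is told $\nu$.

**Theorem 2.** *Algorithm 3 uses $O(L)$ rounds. With probability at least $1-\delta$, it makes at most $C(\nu n+DL^3)$ broadcasts and satisfies*
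$$\mathrm{err}(\hat h)\le\nu+C\left(\sqrt{\frac{\nu D}{n}}+\frac Dn\right).$$

For longer delays we use a variant of Freund's boosting by majority [6].

**Theorem 3.** *Let $s=\lceil R/2\rceil$ and $n\ge Rd$. There is an $R$-round algorithm that, when $\nu=0$, has expected error at most $R^2d/n$ and makes at most $R^2d(n/d)^{1/s}$ broadcasts in expectation.*

### 3.2 Broadcast complexity

The factor of two between $s$ and $R$ looks like an artifact of majority voting. In fact, no algorithm avoids it.

**Theorem 4.** *For each $d\ge3$ there is a class of VC dimension at most $d$ such that the following holds for all $n$, $R$ and $\phi\ge d$. If an $R$-round algorithm makes at most $\phi$ expected broadcasts on every noiseless distribution, then on some noiseless distribution*
$$\mathbb E\,\mathrm{err}(\hat h)\ge\frac15\left(\frac d{400R\phi}\right)^{\lceil R/2\rceil}.$$

Thus, for fixed $R$, error $O(d/n)$ costs $\Theta(d(n/d)^{1/\lceil R/2\rceil})$ broadcasts. One or two rounds need order $n$. Three or four need order $\sqrt{dn}$.

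Without any delay, two costs remain.

**Theorem 5.** *Let $\phi\ge1$, and allow any stream length and any number of rounds.*

*(a) Let $\mathcal H$ consist of the functions $(i,x)\mapsto\mathbf 1\{x\ge\xi_i\}$ on $\{1,\dots,d\}\times\mathbb N$. If an algorithm makes at most $\phi$ expected broadcasts on every noiseless distribution, then on one of them its error is at least $\frac18\,2^{-6\phi/d}$ with probability at least $1/2$.*

*(b) Let $\mathcal H$ be any class of VC dimension $d\ge2$, and let $0<\nu\le1/2$. If an algorithm makes at most $\phi$ expected broadcasts on every distribution with best error at most $\nu$, then on one of them its excess risk is at least $\frac\nu{32}\sqrt{(d-1)/(\phi+d-1)}$ with probability at least $1/7$.*

These bounds also apply to algorithms whose budget holds only with high probability, because a sifter without delay can stop when its budget is spent. By (a), error $O(d/n)$ requires $\Omega(d\log(n/d))$ broadcasts. By (b), the rate of Theorem 2 requires $\Omega(\nu n)$ broadcasts once $\nu n/d$ is large.

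Neither statement follows directly from a label complexity bound, because here silence carries information about labels. For (a) we use the random-scale martingale idea of Drucker [19]. For (b) we adapt the standard construction of [20].

## 4 Conclusion

Letting the sifter see the labels makes para-active learning effective for every VC class, at the statistical rate of passive learning. The worst-case number of broadcasts is governed by the noise, the dimension and the number of rounds.

Some questions remain open. For $0<\nu n<dL^3$, our upper and lower bounds on broadcasts differ by a factor of up to $L^2$. We determine the tradeoff with rounds only in the noiseless case. Our algorithms are also improper and use a known horizon.

## A Generalization bounds

Here "with high probability" means with probability $1-O(e^{-D})$. For large $c_0$, the total failure probability in each proof is at most $\delta$. We use three known results.

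**Uniform deviations.** Sift a batch with a fixed rule. Let $N(A)$ count its broadcasts in $A$, and put $m(A)=\mathbb EN(A)$ and $M=m(\mathcal Z)$. Let $\mathcal F$ have VC dimension at most $V\ge1$. With probability at least $1-e^{-u}$, every $A\in\mathcal F\cup\{\mathcal Z\}$ satisfies
$$|N(A)-m(A)|\le M/16+C(V+u),\tag{1}$$
$$|N(A)-m(A)|\le m(A)/2+C\big(V\ln(e+M/V)+u\big).\tag{2}$$
These are the additive and relative VC inequalities [21], applied conditionally on $N(\mathcal Z)$ and combined with Bernstein's inequality for $N(\mathcal Z)$.

**Independent overlaps** [17, Proposition 2.2]. Suppose that $A(S)$ always lies in a fixed class of VC dimension $V$ and is disjoint from the sample $S$. For independent $S,S'\sim P^m$ and every integer $q\ge1$,
$$\|P(A(S)\cap A(S'))\|_{L_q}\le C(V+q)/m.\tag{3}$$
This extends to a randomized map run with independent seeds. To see this, attach to each sample point a seed that the sets ignore, and use the seed of the first point.

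**Optimal passive learning** [12, Theorem 1]. There is a learner that, from $m$ examples of a distribution with best error $\nu'$, has excess risk at most $C(\sqrt{\nu'D/m}+D/m)$ with high probability. Consequently, with high probability the output of $\mathrm{Finish}(f,\Delta)$ satisfies
$$P(\hat h\text{ errs},\,x\in\Delta)\le P(h^*\text{ errs},\,x\in\Delta)+C\big(\sqrt{\nu D/n}+D/n\big).\tag{4}$$
Indeed, this is trivial if $n_1P(\Delta)\le8D$. Otherwise at least $n_1P(\Delta)/2$ examples are broadcast with high probability, and we apply the result to $P$ conditioned on $\Delta$.

We begin with the guarantee for Algorithm 1.

**Lemma 1.** *Run Reweight with $b\le n$ and $V\ge D$. Suppose that all $E_t$ lie in a fixed class of VC dimension at most $V$. Let $W$ be the set of examples that belong to at least $T/2$ of them. With high probability, both the number of broadcasts and $TbP(W)$ are at most $C(\sum_tN_t(E_t)+TV)$.*

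*Proof.* Let $m_t$ be the conditional mean of $N_t$ given the earlier rounds, and let $M_t=m_t(\mathcal Z)$. Let $Y_t$ be the positive part of $\sup_A|N_t(A)-m_t(A)|-M_t/16$, where $A$ ranges over the class and $\mathcal Z$.

By (1), $Y_t\le C(V+\zeta_t)$, where $\zeta_t$ is conditionally dominated by a standard exponential variable. Since $\mathbb E\exp(\sum_t\zeta_t/2)\le2^T$, we have $\sum_tY_t\le CTV$ with high probability.

The update gives $M_1\le V$ and
$$M_{t+1}\le\tfrac12M_t+4m_t(E_t)\le\tfrac34M_t+4N_t(E_t)+4Y_t .$$
Hence $\sum_tM_t\le4V+16\sum_t(N_t(E_t)+Y_t)$. This bounds the broadcasts, because $N_t(\mathcal Z)\le2M_t+Y_t$.

Fix $z\in W$, and let $a$ count the rounds with $z\in E_t$ and $p_t(z)>1/4$. In those rounds $p_t(z)$ does not decrease. In every other round with $z\in E_t$, it is multiplied by four. Since $\log_2p_1\ge-T/4$,
$$0\ge\log_2p_{T+1}(z)\ge-T/4+2(T/2-a)-T/2 .$$
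Thus $a\ge T/8$ and $\sum_tp_t(z)\ge T/32$. Integrating over $W$ gives $TbP(W)\le32\sum_tM_t$. ∎

**Proof of Theorem 1.** The algorithm uses $3T+3$ rounds and at most $n$ examples. With high probability, $h^*$ errs on at most $\Xi=\lceil2\nu n+3D\rceil$ examples of the stream. On this event, comparing each $h_t$ with $h^*$ shows that every call of Vote satisfies
$$\sum_tN_t(E_t)+\frac1T\sum_t|U\cap E_t|\le\Xi.\tag{5}$$
By Lemma 1, each call makes $O(\nu n+DL)$ broadcasts, and $n\,\mathrm{err}(g_i)=O(\nu n+DL)$ for $i=0,1,2$. Since $P(\Delta)\le\sum_i\mathrm{err}(g_i)$, Bernstein's inequality gives the same bound on the remaining broadcasts.

By (4), it remains to bound the probability that all three votes err. Condition on $g_0$. For the analysis, attach a uniform tag in $[0,1]$ to each example, so that finite sets have probability zero.

Let $S_i$ be the full batch that produced $U_i$, and let $E_{i,t}$ be the error sets in $\mathrm{Vote}(U_i)$. Define
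$$A_{i,t}=\begin{cases}(E_{i,t}\cap E(g_0))\setminus S_i&\text{if }|U_i\cap E_{i,t}|\le4\Xi,\\ \emptyset&\text{otherwise.}\end{cases}$$
Each nonempty $A_{i,t}$ is obtained from a set $E(h)\cap E(g_0)$ by deleting at most $4\Xi$ points. On $m\ge4\Xi$ points, such sets have at most $(em/d)^d(em/(4\Xi))^{4\Xi}$ traces. Together with $\emptyset$, they therefore form a class of VC dimension $O(\Xi)$.

Apply (3) with $q=D$ to the map $S_i\mapsto A_{i,t}$. Its seed consists of the batches and coins used by Vote and a uniformly random index $t$. Jensen's and Markov's inequalities give, with high probability,
$$T^{-2}\sum_{t,t'}P(A_{1,t}\cap A_{2,t'})\le C\Xi/n .$$
By (5), the second case in the definition of $A_{i,t}$ occurs for at most $T/4$ indices $t$. Hence almost every example on which all three votes err lies in at least $T/4$ of the $A_{i,t}$, for both $i=1$ and $i=2$. Such examples have probability at most $16C\Xi/n$. ∎

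We turn to Algorithm 3. By Theorem 1 and Bernstein's inequality, with high probability
$$\mathrm{err}(f)\le\rho\qquad\text{and}\qquad KD\le C(\nu n+D).\tag{6}$$
Condition on an outcome of Step 1 that satisfies (6). The enlarged class has VC dimension at most $d+1\le D$. Replace $h^*$ by $f$ if $f$ has smaller error, so that $\mathrm{err}(h^*)\le\min\{\nu,\rho\}$.

If $\rho>2^{-10}$, then $n=O(KD)$ and Theorem 2 follows from (4). So assume $\rho\le2^{-10}$. Rounding then changes each batch size by at most a factor of two.

Write $A^*=A_{h^*}$ and
$$\mu^+(A)=P(x\in A,\ y\ne f(x)),\qquad\mu^-(A)=P(x\in A,\ y=f(x)).$$
Outside a region $\Delta$, the error of $f$ exceeds that of $h^*$ by exactly $(\mu^+-\mu^-)(A^*\setminus\Delta)$.

Put $\lambda=DK^{1/10}$. Consider a batch with at most $1025KD$ expected broadcasts, and a set $F$ determined before it. Let $m^\pm$ be the conditional means of $N^\pm$. With probability at least $1-e^{-D}/K$,
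$$N^\pm(A)\le2m^\pm(A)+j\lambda\qquad\text{and}\qquad m^\pm(A)\le2N^\pm(A)+j\lambda\tag{7}$$
for all $j\le K$ and all $A=F\cap(G\setminus G')$ with $|G|+|G'|\le j$.

To see this, note that Sauer's lemma bounds the VC dimension of these sets by $CjD\ln(2j)$. Apply (2) with $u=D+3\ln K$ for each $j$ and each sign. The additive term is at most $CjD\ln^2K$, which is below $j\lambda/2$ when $K_0$ is large.

**Lemma 2.** *With high probability, Step 2 makes at most $CD(K+T\sqrt K\ln(KT))$ broadcasts, and*
$$n\mu^-(\Delta_0)\le CD(T+K)\sqrt K\ln(KT),\qquad n\mu^+(A^*\setminus\Delta_0)\le CD\sqrt K .$$
*The constants do not depend on $K_0$.*

*Proof.* With high probability $N_i^+(\mathcal X)\le KD$ for $i=1,2$. Comparison with the empty union then gives $|G_{i,t}|\le\sqrt K$. So the sets $E_t$ lie in a class of VC dimension at most $V$.

A hypothesis $h$ errs on every example $(x,f(x))$ with $x\in A_h$. Since only live hypotheses are used, $N_t(E_t)\le c_0\sqrt K(D+\ln T)$. Lemma 1 now gives the bounds on the broadcasts and on $\mu^-$.

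In each of the $2T$ batches of Reweight, the expected number of mistakes of $h^*$ is at most $\rho b\le D$. Thus $h^*$ stays live with high probability.

Write $m^+=n_1\mu^+$. Assume (7) for $N_1^+$ with $F=\mathcal X$, and for $N_2^+$ with $F=\mathcal X\setminus\Gamma_1$. Let $G$ be any of the unions $G_{2,t'}$, and put $j=|G|$. Its hypotheses were live throughout the first stage. Comparing $G_{1,t}$ with $G_{1,t}\cup G$ gives $N_1^+(G\setminus G_{1,t})\le r_1j$, and hence
$$m^+(G\setminus G_{1,t})\le2r_1j+(j+\sqrt K)\lambda .$$
A point outside $\Gamma_1$ lies outside at least half of the $G_{1,t}$. So $m^+(G\setminus\Gamma_1)$ is at most twice this bound. Comparing $G$ with the empty union and using $\lambda\le r_1$, we get
$$20r_1j\le N_2^+(G\setminus\Gamma_1)\le2m^+(G\setminus\Gamma_1)+j\lambda\le13r_1j+4\sqrt K\lambda .$$
Therefore $j\le\sqrt K\lambda/r_1=K^{1/10}$.

Finally, comparing $G$ with $G\cup A^*$ gives $N_2^+(A^*\setminus(\Gamma_1\cup G))\le20r_1$. By (7),
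$$m^+(A^*\setminus(\Gamma_1\cup G))\le40r_1+(j+1)\lambda\le42r_1 .$$
Averaging over $t'$ gives $m^+(A^*\setminus\Gamma_2)\le84r_1$. ∎

**Lemma 3.** *Consider iteration $i$ of Step 3, with batch size $b$, and suppose that $q_i\mu^-(\Delta_i)\le1024\rho$. With probability $1-O(e^{-D}/K)$, the iteration makes $O(\rho b)$ broadcasts, and*
$$q_i\mu^-(\Delta_{i+1})\le408\rho,\qquad(\mu^+-\mu^-)\big(A^*\cap(\Delta_i\setminus\Delta_{i+1})\big)\le23r/b .$$

*Proof.* Both batches have means $m^+(A)=b\mu^+(A\cap\Delta_i)$ and $m^-(A)=bq_i\mu^-(A\cap\Delta_i)$. Each has at most $1025\rho b$ expected broadcasts, and $\rho b\ge KD/(48J)$. Bernstein's inequality gives the broadcast bound and $N_1^+(\mathcal X),N_2^+(\mathcal X)\le3\rho b\le KD$, with the stated probability.

Assume also (7) for the first batch with $F=\mathcal X$, and for the second with $F=\mathcal X\setminus G_1$. Put $j_1=|G_1|$, $j_2=|G_2|$ and $A=G_2\setminus G_1$. Comparison with the empty union gives
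$$\tfrac1{64}N_1^-(G_1)+rj_1\le3\rho b,\qquad\tfrac14N_2^-(A)+10rj_2\le N_2^+(A)\le3\rho b.\tag{8}$$
In particular $j_1,j_2\le K^{3/5}$. Since $\lambda\le r$, (7) and (8) give $m^-(G_1)\le384\rho b$ and $m^-(A)\le24\rho b$. This proves the first inequality.

Next we show that $G_2$ is short. By (7) and the second part of (8),
$$2m^+(A)\ge\tfrac18m^-(A)+10rj_2-\tfrac98j_2\lambda .$$
Comparing $G_1$ with $G_1\cup G_2$ gives $N_1^+(A)\le\frac1{64}N_1^-(A)+rj_2$. By (7) for the first batch,
$$2m^+(A)\le\tfrac18m^-(A)+4rj_2+\tfrac{33}{16}(j_1+j_2)\lambda .$$
The terms in $m^-(A)$ cancel, leaving $45rj_2\le33j_1\lambda$. Hence $j_2\le K^{3/10}$ and $j_2\lambda\le r$.

Let $B=A^*\setminus(G_1\cup G_2)$. Comparing $G_2$ with $G_2\cup A^*$ gives $N_2^+(B)\le\frac14N_2^-(B)+10r$. By (7),
$$m^+(B)\le m^-(B)+20r+\tfrac32(j_2+1)\lambda\le m^-(B)+23r .$$
Since $q_i\le1$, this proves the second inequality. ∎

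**Proof of Theorem 2.** The batches contain at most $3n/4$ examples in total, and there are $O(T+J)=O(L)$ of them.

If $K\le T$, Lemma 2 gives $nP(\Delta_0)\le CDT^{3/2}\ln T$, and there is no peeling.

If $K>T$, Lemma 2 gives $\mu^-(\Delta_0)\le C\rho\sqrt K\ln K\le K\rho$ for large $K_0$. So Lemma 3 applies at $i=0$. Since $q_{i+1}=2q_i$, it applies inductively at every iteration. With high probability, peeling then makes $O(KD)$ broadcasts and ends with $P(\Delta_J)\le817\rho$.

In both cases, adding the losses in Lemmas 2 and 3 gives
$$(\mu^+-\mu^-)(A^*\setminus\Delta_J)\le\frac{CD}n\big(\sqrt K+J^2K^{2/5}\big)\le\frac{CD\sqrt K}n .$$
Together with (4) and (6), this proves the error bound.

The total number of broadcasts is at most
$$C(\nu n+DL)+CD\big(K+T\sqrt K\ln(KT)+T^{3/2}\ln T\big).$$
Young's inequality gives $T\sqrt K\ln(KT)\le CT^{1.1}K^{0.6}\le C(K+T^3)$. Now (6) completes the proof. ∎

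**Proof of Theorem 3.** Put $b=\lfloor n/R\rfloor$ and $\gamma=(d/n)^{1/s}$, and use $2s-1\le R$ batches of size $b$. Let $a_t(z)$ count the mistakes of $h_1,\dots,h_{t-1}$ on $z$. Sift batch $t$ with
$$p_t(z)=\min\{1,\gamma^{s-1-a_t(z)}\}.$$
Train $h_t$ on its broadcasts with the one-inclusion learner, whose expected error from $N$ noiseless examples is at most $d/(N+1)$ [22]. Return the majority vote.

Given the past, put $\bar p_t=\int p_t\,dP$. The broadcasts are $N\sim\mathrm{Bin}(b,\bar p_t)$ independent draws from $p_tP/\bar p_t$. Since $\bar p_t\,\mathbb E[1/(N+1)]\le1/(b+1)$,
$$\mathbb E\int_{E(h_t)}p_t\,dP\le\frac d{b+1}.$$
If the vote errs on $z$, then the $s$-th mistake on $z$ occurs in a round with $p_t(z)=1$. So the expected error is at most $Rd/(b+1)\le R^2d/n$.

The same display gives $\mathbb E\bar p_{t+1}\le\mathbb E\bar p_t+d/(\gamma(b+1))$. The expected number of broadcasts is therefore at most $n\gamma^{s-1}+\binom R2d/\gamma\le R^2d/\gamma$. ∎

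## B Broadcast lower bounds

For finite strings $x,\xi$ of positive integers, let $h_\xi(x)$ be the parity of the length of their longest common prefix.

**Lemma 4.** *The class $\{h_\xi\}$ has VC dimension at most three.*

*Proof.* Fix four strings. Let $v$ be the longest prefix of $\xi$ that is a prefix of one of them, and let $Q$ be the set of those that extend $v$. As $\xi$ varies, the sets $Q$ are nonempty and pairwise nested or disjoint. So there are at most seven of them.

A string outside $Q$ has the same common prefix with $\xi$ as with any member of $Q$, so its label is determined by $Q$. All strings in $Q$ share one label. There are thus at most $14<2^4$ labelings. ∎

**Proof of Theorem 4.** Take $d'=\lfloor d/3\rfloor$ disjoint copies of the domain, with a separate $\xi$ for each. The resulting class has VC dimension at most $d$. Put
$$\Phi=\lceil8\phi/d'\rceil,\qquad\beta=\frac1{8R\Phi},\qquad w_j\propto\beta^{\lfloor j/2\rfloor}\quad(0\le j\le R+1),$$
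where the $w_j$ sum to one.

*The distribution.* For each copy, draw $\xi$ independently and uniformly from $\{1,\dots,N\}^{R+2}$. To generate an example, choose a uniform copy and a *level* $j$ with probability $w_j$. Copy the first $j$ symbols of $\xi$, draw the others uniformly, and give the label $j\bmod2$.

This distribution becomes noiseless if symbol $j+1$ is required to differ from $\xi_{j+1}$. That changes the law of each example by at most $1/N$ in total variation. We therefore work without the requirement and let $N\to\infty$. The expected error and the expected number of broadcasts change by $o(1)$.

*A censored run.* Fix a copy. Run the algorithm a second time on the same stream, seed and coins, with one change. In round $t$, any selected example of this copy whose level exceeds $t$ is withheld from the updater. Below, levels refer to this copy.

Fix $0\le j<R$. In the censored run, the batch sizes and rules of rounds $1,\dots,j+1$ depend only on the seed, the other copies, and examples of level at most $j$. At a given time in these rounds, condition on the seed, the other copies' strings $\xi$, the symbols $\xi_1,\dots,\xi_j$, and the whole past except the strings of level above $j$. The current rule is then fixed, and the remaining symbols of $\xi$ are uniform.

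Under this conditioning, examples of levels $j$ and $j+2$ have the same law. Both are uniform extensions of $\xi_1\dots\xi_j$, and they have the same label. So the probability of selecting level $j+2$ at this time is exactly $\beta$ times that of selecting level $j$.

Let $B_j$ be the event that level $j+2$ is selected in one of the first $j+1$ rounds, at a time when fewer than $\Phi$ examples of level $j$ have been selected. Summing the preceding identity over those times gives $\Pr(B_j)\le\beta\Phi$.

The two runs agree until the first withheld example. If there is one, then either some $B_j$ occurs or the real run broadcasts at least $\Phi$ examples of this copy. Averaged over the copies, the probability that the runs differ is therefore at most
$$R\beta\Phi+\frac{\phi}{d'\Phi}+o(1)\le\frac14+o(1).$$

*The error.* The censored output is independent of $\xi_{R+1}$ given $\xi_1,\dots,\xi_R$. Test strings of levels $R$ and $R+1$ then have the same conditional law and opposite labels. So the error rates of this output on the two levels sum to $1$ in expectation.

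That sum is always at most $2$. For the real output, its expectation is thus at least $1/2-o(1)$ on average over the copies. Since $w_R\ge w_{R+1}$ and $\beta\le1/8$,
$$\mathbb E\,\mathrm{err}(\hat h)\ge\tfrac12w_{R+1}-o(1)\ge\tfrac7{32}\beta^{\lceil R/2\rceil}-o(1).$$
Finally, $d'\ge d/5$ and $\phi\ge d$ give $\beta\ge d/(400R\phi)$. Take $N$ large and fix strings $\xi$ that attain at least the average. ∎

For Theorem 5(a) we need ordered intervals that no test can tell apart. Fix integers $J,S\ge2$, and identify binary strings of length $S^J+J$ with integers in lexicographic order. Draw $u_1,\dots,u_J$ independently and uniformly from $\{0,\dots,S-1\}$, and put
$$k_j=j+\sum_{a\le j}u_aS^{J-a},\qquad y_j=j\bmod2 .$$
Let $\xi$ have bit $1-y_j$ in position $k_j$ for each $j$, and independent uniform bits elsewhere. Let $I_j$ be the set of strings that first differ from $\xi$ in position $k_j$. The threshold at $\xi$ gives label $y_j$ to all of $I_j$. Write $g(I)$ for the average of a function $g$ over $I$.

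**Lemma 5.** *Condition on $I_1,\dots,I_\ell$, and fix a function $g$ with values in $[0,1]$. For $j,j'>\ell$,*
$$\mathbb E|g(I_j)-g(I_{j'})|\le2\sqrt{2^{J+1}/S}.$$

*Proof.* The conditioning fixes $u_1,\dots,u_\ell$ and the first $k_\ell$ bits of $\xi$, where $k_0=0$. Extend these bits uniformly at random, and let $X_k$ be the average of $g$ over strings that share the first $k$ bits of the extension. This is a martingale in $[0,1]$, so $\sum_k\mathbb E(X_k-X_{k-1})^2\le1$.

Let $Q$ be the set of strings that share the first $k_{\ell+1}-1$ bits of $\xi$. Given all the $u_a$, the prefix defining $I_j$ is a uniform extension conditioned on at most $J$ bits. Hence
$$\mathbb E(g(I_j)-g(Q))^2\le2^J\sum_k\Pr(k_{\ell+1}\le k\le k_j)\,\mathbb E(X_k-X_{k-1})^2 .$$
The window $[k_{\ell+1},k_j]$ contains at most $2S^{J-\ell-1}$ positions. Its left end is uniform over $S$ values spaced $S^{J-\ell-1}$ apart. So each probability in the sum is at most $2/S$. The Cauchy–Schwarz and triangle inequalities finish the proof. ∎

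**Proof of Theorem 5(a).** Draw intervals $I_{i,j}$ independently for each copy $i\le d$. An example has a uniform copy $i$, level $j$ with probability $w_j=2^{-j}/(1-2^{-J})$, a uniform point of $I_{i,j}$, and label $y_j$. We let $S\to\infty$ with $n,d,J$ fixed.

Let $\ell_{i,t}$ be the largest level of copy $i$ broadcast before time $t$, or $0$ if there is none. For $t\le n$, let $g$ be the rule $p_t(\cdot,y)$ used at time $t$, restricted to copy $i$ and a label $y$. For $t=n+1$, let $g$ be the output on copy $i$. We claim that
$$\mathbb E\max_{j,j'>\ell_{i,t}}|g(I_{i,j})-g(I_{i,j'})|=o(1),\tag{9}$$
where an empty maximum is zero.

Condition on the seed and on the copies and levels of all examples. For a fixed $\sigma\subseteq\{1,\dots,t-1\}$, let $g^\sigma$ be the function that the algorithm would use if exactly the examples in $\sigma$ had been broadcast. It depends on the intervals of copy $i$ only through the levels that occur in $\sigma$. So Lemma 5 applies to $g^\sigma$ and all deeper levels. The actual $g$ is one of the $g^\sigma$. Summing over at most $2^n$ sets $\sigma$ and $J^2$ pairs of levels proves (9).

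Given the intervals and the past, time $t$ broadcasts level $j$ of copy $i$ with probability $w_j\,p_t(I_{i,j},y_j)/d$. By (9), for $j>\ell_{i,t}$ the middle factor depends only on the parity of $j$, up to an expected error $o(1)$. Within one parity, the weights $w_j$ decrease by factors of four. The weighted mean of $j-\ell_{i,t}$ is therefore at most $8/3$. Summing over time and writing $\ell_i=\ell_{i,n+1}$, we get
$$\mathbb E\sum_i\ell_i\le\tfrac83\phi+o(1).$$

By Markov's inequality and (9), two things hold together with probability at least $5/9-o(1)$. First, $\sum_i\ell_i\le6\phi$. Second, on each copy with $\ell_i\le J-2$, the averages of $\hat h$ on levels $\ell_i+1$ and $\ell_i+2$ differ by at most $1/4$. These levels have opposite labels, so by convexity
$$\mathrm{err}(\hat h)\ge\frac3{4d}\sum_i2^{-\ell_i-2}-2^{-J}\ge\frac3{16}\,2^{-6\phi/d}-2^{-J}.$$
Take $J$ and then $S$ large, and fix intervals that attain at least the average probability. ∎

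**Proof of Theorem 5(b).** Let $x_0,\dots,x_{d'}$ be shattered, where $d'=d-1$. Put $u=\nu/d'$ and $\gamma=\frac18\sqrt{d'/(\phi+d')}$. For $\sigma\in\{0,1\}^{d'}$, give $(x_0,0)$ mass $1-2\nu$. For $i\ge1$, give $(x_i,\sigma_i)$ mass $u(1+\gamma)$ and $(x_i,1-\sigma_i)$ mass $u(1-\gamma)$. The best error is $\nu(1-\gamma)$, and each $i$ with $\hat h(x_i)\ne\sigma_i$ adds $2u\gamma$ to it.

Flip $\sigma_i$, and compare the laws of the next observation given the same seed and past. An observation is either an example or silence. Write $p_y=p_t(x_i,y)$.

The two outcomes at $x_i$ contribute at most $8\gamma^2u(p_0+p_1)$ to the $\chi^2$ divergence. The probability of silence changes by $2\gamma u|p_0-p_1|$. Under either law it is at least
$$\tfrac u2\big(1-\min\{p_0,p_1\}\big)\ge\tfrac u2|p_0-p_1| .$$
So silence contributes at most $8\gamma^2u|p_0-p_1|$.

The Kullback–Leibler divergence of one step is thus at most $32\gamma^2$ times the probability of broadcasting $x_i$. By the chain rule, the divergence between transcripts, averaged over $\sigma$ and $i$, is at most $32\gamma^2\phi/d'\le1/2$. Pinsker's inequality bounds the average total variation distance by $1/2$.

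For uniform $\sigma$, the expected fraction of indices with $\hat h(x_i)\ne\sigma_i$ is therefore at least $1/4$. This fraction is at least $1/8$ with probability at least $1/7$, and in that case the excess risk is at least $\nu\gamma/4$. Fixing the worst $\sigma$ completes the proof. ∎
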